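# Long-term Fairness at a Deadline and Along the Way: A Dichotomy Between Two and Three Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-term fairness asks that the disparities between groups cancel by the end of a horizon $T$. It does not say how large they may become in the meantime, or what happens when the horizon is unknown. We answer both questions for convex costs, affine disparities and adversarial scenarios from a known family, under a Slater condition. The answer depends on the number of groups.

For **every** problem with two groups, we construct an algorithm whose final regret and unfairness match the best deadline guarantee for that problem up to logarithmic factors. Its accumulated unfairness never exceeds $O(\sqrt{T\log T})$. If error $T^\gamma$ is achievable with a known horizon, then error $\tilde O(T^{1/(3-2\gamma)})$ is achievable at all times. This exponent is optimal for every $\gamma$.

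With three groups, both statements fail. We give a linear problem whose deadline error is $O(\log T)$, although every algorithm attaining it can be forced to accumulate unfairness $\Omega(T/\log T)$ along the way. The best guarantee that holds at all times is $\Theta(\sqrt T)$. Strongly convex costs restore the exponent $(1+\gamma)/(3-\gamma)$ for any number of groups.

## I. Introduction

A system that approves loans or dispatches energy usually cannot treat all groups equally in every time slot. Du, Muthirayan, Khargonekar and Shen [1] therefore require only that the signed disparities sum to zero over $T$ slots. Their algorithm LoTFair, which builds on [2], tunes its step sizes to $T$ and has sublinear regret and unfairness when the environment varies slowly. Their motivation is that real systems must be fair on several timelines.

This raises the question of how the timelines are related. A policy can satisfy a long-term constraint by favouring one group for half of the horizon and compensating afterwards. Such a policy passes an announced audit and fails an unannounced one. Can this behaviour always be removed at negligible cost, or does optimal performance sometimes require it?

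In ordinary online learning the question does not arise. A loss sequence can be padded with zeros, so a guarantee at time $T$ covers all earlier times, and the doubling trick removes the need to know $T$ [3]. In a given constrained problem there may be no such neutral slot.

Recent work on adversarial constraints [4]–[6] gives worst-case rates over all convex problems, for violations that do not cancel. Rates for an individual problem belong to approachability theory [7], which [8] applies to fairness. For convex targets, knowing the horizon does not change *whether* sublinear error is possible [7], [9]. Mannor and Perchet [10] study when the error is bounded and when it is of order $\sqrt T$. Dann et al. [11] study the optimal constant in front of $\sqrt T$.

The closest precedent is due to Qiao and Zheng [12]. For forecasts of fair coin flips, they show that the distance to calibration is polylogarithmic at a fixed horizon, but $\Omega(T^{1/3})$ if the adversary may stop early. In stochastic queueing, the Berry–Gallager law [13], [14] gives a related trade-off between cost and buffer size. We know of no earlier general comparison between the two timelines, other than the one obtained by restarting.

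This paper gives such a comparison. Suppose error $\tilde O(T^\gamma)$, with $\gamma<1/2$, is achievable at every announced deadline $T$. Then the following error is achievable at all times.

| Setting | Error at all times | Tight up to logarithms |
|---|---|---|
| Two groups | $\tilde O(T^{1/(3-2\gamma)})$ | for every $\gamma$ |
| Strongly convex costs, any number of groups | $\tilde O(T^{\min\{(1+\gamma)/(3-\gamma),\,1/2\}})$ | for $\gamma=0$ and $\gamma\ge1/3$ |
| Three or more groups | $O(\sqrt T)$ (classical) | already for $\gamma=0$ |

For two groups we also show that a near-optimal deadline error never requires more than $\tilde O(\sqrt T)$ interim unfairness. For three groups it can require almost linear interim unfairness.

Section II describes the model and Section III the algorithm. Section IV treats an example from regression. Section V states the guarantees and Section VI the lower bounds. All proofs are in the appendices.

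## II. Problem Formulation

In slot $t$ the learner chooses $x_t$ from a compact convex set $\mathcal X$. The environment then reveals a scenario $y_t$ from a compact set $\mathcal Y$. The learner pays $f(x_t,y_t)$ and creates a disparity $g(x_t,y_t)\in\mathbb R^m$. With $m+1$ groups, coordinate $i$ of $g$ compares group $i$ with group $0$.

Costs are compared with a per-slot benchmark $f^*(y)$. Put $r(x,y)=f(x,y)-f^*(y)$ and
$$R_t=\sum_{\tau\le t}r(x_\tau,y_\tau),\qquad F_t=\sum_{\tau\le t}g(x_\tau,y_\tau).$$
The *per-slot fair optimum* is the benchmark $f^*(y)=\min\{f(x,y):g(x,y)=0\}$. For this choice and $m=1$, $R_T$ and $F_T$ are the dynamic regret and dynamic fairness of [1]. Our upper bounds allow any benchmark.

The problem $(\mathcal X,\mathcal Y,r,g)$ is known to the learner. The scenario sequence is arbitrary, with no bound on its variation.

## III. Method

The algorithm is assembled from stationary rules that keep working while their share of the decision shrinks.

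**Definition.** Fix $S>0$ and let $m=1$. A *$(\rho,\lambda,B)$-controller* consists of a rule $\xi:[-B,B]\to\mathcal X$ and a convex function $\varphi$ on $[-B,B]$, with $\varphi(0)=0$ and $\varphi(z)\ge-S|z|$. For all $|z|\le B$ and all $y$, the point $z'=(z+g(\xi(z),y))/(1-\rho)$ must satisfy
$$|z'|\le B,\qquad r(\xi(z),y)+(1-\rho)\varphi(z')\le\varphi(z)+\lambda. \tag{1}$$

This is a version of the contractive sets of control theory [15]. For every time scale $k$ above a constant $n_0$, we construct a controller with $\rho_k=1/(16k)$ and $B_k=16\sqrt{k\log k}$. The construction has two steps.

1. Average the optimal deadline algorithms over a geometrically distributed horizon. This gives a discounted potential. The averaging is familiar from Tauberian theorems [16].
2. Keep this potential for $|z|\le B_k/4$, and replace its tails by exponential walls. Exponential potentials serve a similar purpose in [14].

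A single controller does not need the horizon. To meet a deadline, Algorithm 1 passes the decision gradually from long scales to short ones.

> **Algorithm 1** (Fading-weight Fairness, FadeFair)
>
> **Input:** horizon $T$ and a parameter $n$. The scales are $k=n_0,2n_0,4n_0,\dots$, up to $\max\{n,n_0\}$. The *leader* $\ell(t)$ is the largest scale with $32k\log k\le T+1-t$, or $n_0$ if there is none.
>
> **Initialize:** $w_{\ell(1),1}=1$, all other weights $0$, and all accounts $z_{k,1}=0$.
>
> **For** $t=1,\dots,T$:
> 1. Play $x_t=\sum_k w_{k,t}\,\xi_k(z_{k,t})$ and observe $y_t$.
> 2. Set $w_{k,t+1}=(1-\rho_k)w_{k,t}$ for $k\ne\ell(t+1)$. Give the rest of the unit weight to $\ell(t+1)$.
> 3. Set $z_{k,t+1}=\dfrac{w_{k,t}}{w_{k,t+1}}\big(z_{k,t}+g(\xi_k(z_{k,t}),y_t)\big)$, or $0$ if $w_{k,t+1}=0$.

## IV. Practical Application

Consider correcting a trained regressor so that two groups have equal total residual, a form of online debiasing [17]. The learner sees each individual's group and adds a correction to the prediction. Reverse signs for one of the groups, and let $y\in[-1,1]$ be the original residual and $x\in[-2,2]$ the correction. With the uncorrected model as the benchmark,
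$$r(x,y)=(y-x)^2-y^2,\qquad g(x,y)=y-x .$$

**Proposition 1.** *With $T$ known, one can guarantee $|F_T|\le4$ and $R_T\le2\log(T+1)$. For every algorithm and every $B\ge1$, some sequence gives $\max_{t\le T}|F_t|>B$ or $R_T\ge T/(4B^2)-1/2$.*

*Proof: see Appendix E.*

An announced audit can thus be passed with logarithmic error, while passing at all times costs $\Omega(T^{1/3})$. This is the same gap as in [12]. Theorem 1 shows that, up to logarithms, no two-group problem with logarithmic deadline error has a larger one.

## V. Performance Analysis

### A. Performance Metrics

Write $|\cdot|$ for the Euclidean norm, and let $E_t=[R_t]_++|F_t|$ be the error at time $t$. The optimal *deadline error* and *all-times error* are
$$V_T=\inf_{\text{algorithms}}\ \sup_{y_1,\dots,y_T}E_T,\qquad U_T=\inf_{\text{algorithms}}\ \sup_{y_1,\dots,y_T}\ \max_{t\le T}E_t .$$
Put $\bar V_n=1+\max_{k\le n}V_k$. We call $\max_{t\le T}|F_t|$ the *interim unfairness*.

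The quantity $U_T$ also describes algorithms that do not know the horizon. It is a lower bound on their largest error up to time $T$, and restarting at powers of two attains it within a factor $O(\log T)$.

### B. Performance Bounds

*Assumption 1.* The functions $r$ and $g$ are continuous, $r$ is convex in $x$, $g$ is affine in $x$, and $|r|,|g|\le1$.

*Assumption 2.* There is $\epsilon\in(0,1]$ such that, for every unit vector $e\in\mathbb R^m$, some $x^e\in\mathcal X$ satisfies $\langle e,g(x^e,y)\rangle\le-\epsilon$ for all $y$.

Affine disparities make both sides of the equality constraint convex. Assumption 2 is the two-sided Slater condition of [1], made uniform over scenarios. By Assumption 1, replacing a randomized decision with its mean does not hurt, so we consider deterministic algorithms. Throughout, $S=2/\epsilon$, and $C$ denotes constants that depend only on $\epsilon$ unless stated otherwise.

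If $V_T=o(T)$, Blackwell's theorem [7] gives $U_T=O(\sqrt T)$. Restarting a deadline algorithm every $n$ slots gives $U_T=O(n+T\bar V_n/n)$. When $V_T=O(\log T)$, neither bound goes below $\sqrt T$.

**Theorem 1 (two groups).** *Let $m=1$ and $2\le n\le T$, and let Assumptions 1–2 hold. On every scenario sequence, Algorithm 1 satisfies*
$$\max_{t\le T}|F_t|\le C\sqrt{n\log n},\qquad |F_T|\le C,\qquad R_T\le C\Big(\frac Tn+\log^2 n\Big)\bar V_n .$$
*Moreover, a single controller, which does not use $T$, guarantees for all $t$ that*
$$|F_t|\le C\sqrt{n\log n},\qquad R_t\le C\Big(\frac tn\bar V_n+\sqrt{n\log n}\Big).$$

*Proof: see Appendix A.*

With $n=T$, the deadline error is $O(\bar V_T\log^2T)$ and the interim unfairness is $O(\sqrt{T\log T})$. If $V_T=\tilde O(T^\gamma)$ with $\gamma\le1/2$, the choice $n\approx T^{2/(3-2\gamma)}$ gives
$$U_T=\tilde O\big(T^{1/(3-2\gamma)}\big).$$

The next result trades the restriction on $m$ for curvature of the costs.

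**Theorem 2 (strongly convex costs).** *Let $m$ be arbitrary and let Assumptions 1–2 hold. Suppose that $r(\cdot,y)$ is $\mu$-strongly convex and $g(\cdot,y)$ is $L$-Lipschitz for every $y$. For every $n\ge1$ there is an algorithm that guarantees, for all $t$,*
$$|F_t|\le C\sqrt{n\bar V_n},\qquad R_t\le C\Big(\frac tn\bar V_n+\sqrt{n\bar V_n}\Big).$$
*Here $C$ depends only on $\epsilon$ and $L^2/\mu$.*

*Proof: see Appendix B.*

If $V_T=\tilde O(T^\gamma)$, the choice $n\approx T^{2/(3-\gamma)}$ gives $U_T=\tilde O(T^{(1+\gamma)/(3-\gamma)})$.

## VI. Worst-case Instances

Each instance below is a fixed problem that does not depend on $T$. Each satisfies Assumptions 1–2 after $r$ and $g$ are divided by a common constant.

### A. Two Groups

**Theorem 3.** *For every $\gamma\in[0,1/2)$ there is a problem with $m=1$, two scenarios and the per-slot fair optimum as benchmark, with the following properties.*

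*(a) $V_T=O(T^\gamma)$ if $\gamma>0$, and $V_T=O(\log T)$ if $\gamma=0$.*

*(b) There is $c>0$ such that, for every algorithm and every $1\le B\le\sqrt T/5$, some sequence gives $\max_{t\le T}|F_t|>B$ or $R_T\ge c\,TB^{2\gamma-2}$.*

*Proof: see Appendix C.*

With $n\approx B^2$, this matches the whole trade-off of Theorem 1 up to logarithms. In particular $U_T=\Omega(T^{1/(3-2\gamma)})$.

### B. Three Groups

**Theorem 4.** *There is a problem with $m=2$, four scenarios, a polytope of decisions, affine costs and the per-slot fair optimum as benchmark, with the following properties.*

*(a) With $T$ known, one can guarantee $|F_T|\le6$ and $R_T\le2+2\log T$.*

*(b) For every algorithm and every $B\ge1$, some sequence gives $\max_{t\le T}|F_t|>B$ or $E_T\ge T/(60B)$.*

*There is also a problem with $m=2$ and strongly convex costs that satisfies (b) and has $V_T=O(T^{1/3}\log T)$.*

*Proof: see Appendix D.*

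In the first problem, any algorithm with deadline error $O(\log T)$ has worst-case interim unfairness $\Omega(T/\log T)$. In both problems $U_T=\Theta(\sqrt T)$. Hence the exponent of Theorem 2 is tight at $\gamma=1/3$, and by Proposition 1 it is tight at $\gamma=0$. The examples extend to $m>2$ by adding coordinates that the learner controls directly.

## VII. Conclusion

For two groups, fairness at a deadline can always be combined with interim unfairness of order $\sqrt T$, losing only logarithmic factors. For three groups, optimal performance at a deadline may require almost linear interim unfairness. A specification for several groups should therefore bound $\max_t|F_t|$ explicitly, and such a bound can have a polynomial cost.

Several questions remain open. Our controllers come from dynamic programming, and we make no claim about their running time. We have not determined the exact logarithmic factors, whether Assumption 2 can be dropped, or whether Theorem 2 is tight for $0<\gamma<1/3$.

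## Appendix A: Proof of Theorem 1

The proof rests on two lemmas. For a price $s$, let
$$v(s)=\min_x\max_y\,[r(x,y)+s\,g(x,y)].$$

**Lemma 1.** *Let $n\ge2$, $\beta=1-1/n$ and $\lambda=3S\bar V_n/n$. There is a convex $S$-Lipschitz function $\phi$ on $\mathbb R$ with $\phi(0)=0$ such that, for all $z$ and all $|s|\le S$,*
$$\min_x\max_y\Big[r+\beta\,\phi\Big(\frac{z+g}{\beta}\Big)\Big]\le\phi(z)+\lambda, \tag{2}$$
$$v(s)\le\lambda-\frac{sz-\phi(z)}{n}. \tag{3}$$

*Proof: see Appendix F.*

**Lemma 2.** *There is $n_0=n_0(\epsilon)$ such that, for every $n\ge n_0$, a controller exists with*
$$\rho_n=\frac1{16n},\qquad \lambda_n=\frac{3S\bar V_n+2}{n},\qquad B_n=16\sqrt{n\log n}.$$

*Proof: see Appendix G.*

**Combining controllers.** Consider any nonnegative weights that sum to one and satisfy $w_{k,t+1}\ge(1-\rho_k)w_{k,t}$. The weights of Algorithm 1 have this property, because the leader's weight does not decrease.

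Step 3 gives $z_{k,t+1}=\theta z'$, where $z'$ is the point in (1) and $\theta=(1-\rho_k)w_{k,t}/w_{k,t+1}\in[0,1]$. Hence $|z_{k,t+1}|\le B_k$. Also $\varphi_k(\theta z')\le\theta\varphi_k(z')$, so (1) yields
$$w_{k,t}\,r(\xi_k(z_{k,t}),y_t)+w_{k,t+1}\varphi_k(z_{k,t+1})\le w_{k,t}\big(\varphi_k(z_{k,t})+\lambda_k\big).$$
Since $g$ is affine, $F_t=\sum_kw_{k,t+1}z_{k,t+1}$. Summing the last inequality over scales and slots, and using the convexity of $r$, we obtain
$$|F_t|\le\sum_kw_{k,t+1}B_k,\qquad R_t\le\sum_{\tau\le t}\sum_kw_{k,\tau}\lambda_k+S\sum_kw_{k,t+1}B_k. \tag{4}$$
Putting constant weight one on the controller of scale $\max\{n,n_0\}$ proves the second part of the theorem. For Algorithm 1, (4) gives the bound on interim unfairness.

**The deadline.** Let $K_k=32k\log k$. A scale $k>n_0$ receives weight only if $K_k\le T$. In that case its weight is multiplied by $1-\rho_k$ in each of the last $\lceil K_k\rceil$ updates. Thus $w_{k,T+1}\le e^{-\rho_kK_k}=k^{-2}$, and $\sum_kw_{k,T+1}B_k\le C$. In particular $|F_T|\le C$.

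The largest scale contributes at most $CT\bar V_n/n$ to the double sum in (4). Any other scale $k$ has zero weight until fewer than $K_{2k}$ slots remain, so it contributes at most $K_{2k}\lambda_k\le C\bar V_n\log n$. There are $O(\log n)$ scales, which gives the bound on $R_T$. ∎

## Appendix B: Proof of Theorem 2

Put $\kappa=L^2/\mu$, and define
$$\phi_0(z)=\tfrac12|z|^2,\qquad \phi_{k+1}(z)=\min_x\max_y\,[r(x,y)+\phi_k(z+g(x,y))].$$

**Step 1: $\phi_k(0)\le C\bar V_k$.** Let $j=\min\{k,\lceil2\bar V_k/\epsilon\rceil\}$. Run a deadline algorithm with error at most $\bar V_k$ for $k-j$ slots. In each remaining slot, play $x^e$ with $e=F/|F|$, where $F$ is the current unfairness (any $e$ if $F=0$). Then
$$|F+g|^2\le|F|^2-2\epsilon|F|+1. \tag{5}$$
So $|F|$ drops by at least $\epsilon/2$ whenever $|F|\ge1/\epsilon$. At the end, $|F_k|\le1+1/\epsilon$ and $R_k\le\bar V_k+j$. This proves the claim, since $\phi_k(0)$ is the minimax value of $R_k+|F_k|^2/2$.

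**Step 2: $\phi_k$ is $(1+\kappa k)^{-1}$-strongly convex.** For increments $\Delta x$ and $\Delta z$, with $\Delta g$ the resulting change in $g$,
$$\mu|\Delta x|^2+\frac{|\Delta z+\Delta g|^2}{1+\kappa k}\ \ge\ \frac{|\Delta g|^2}{\kappa}+\frac{|\Delta z+\Delta g|^2}{1+\kappa k}\ \ge\ \frac{|\Delta z|^2}{1+\kappa(k+1)} .$$
By induction, $r+\phi_k(z+g)-|z|^2/(2+2\kappa(k+1))$ is jointly convex in $(x,z)$. Maximizing over $y$ and minimizing over $x$ preserve convexity.

**Step 3: bounded gradients.** Let $h_k$ be the convex conjugate of $\phi_k$. Its gradient is $(1+\kappa k)$-Lipschitz and its minimum is $-\phi_k(0)$. Hence
$$|\nabla h_k(s)|^2\le2(1+\kappa k)\big(h_k(s)+\phi_k(0)\big).$$
Since $|r|,|g|\le1$, we also have $h_{k+1}(s)\le h_k(s)+1+|s|$. Therefore, if $k<n$, $|s|\le S$ and $h_k(s)\le h_0(s)$, then
$$|\nabla h_{k+1}(s)|+1\le B_k:=C\sqrt{(k+1)\bar V_n}. \tag{6}$$
Define
$$\hat h_k(s)=\max_{|z|\le B_k}\,[\langle s,z\rangle-\phi_k(z)],\qquad h=\sum_{k=0}^{n-1}\frac{\hat h_k}{k+1}.$$
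Then $\hat h_k\le h_k$, and $h$ is convex with Lipschitz constant $B=\sum_{k<n}B_k/(k+1)\le C\sqrt{n\bar V_n}$.

**Step 4: averaging up to the first crossing.** Let $\nu$ be a probability distribution of pairs $(y,s)$ with $|s|\le S$. Put
$$\bar s=\mathbb E s,\qquad c(\nu)=\min_x\mathbb E\,[r(x,y)+\langle s,g(x,y)\rangle].$$
Let $j$ be the first $k\in\{1,\dots,n\}$ with $h_k(\bar s)>h_0(\bar s)$, or $j=n$ if there is none.

Fix $k<j$. Let $z=\nabla h_{k+1}(\bar s)$, and let $x$ attain the minimum defining $\phi_{k+1}(z)$. By (6), $|z+g(x,y)|\le B_k$. So for every $(y,s)$,
$$\hat h_k(s)\ge\langle s,z+g\rangle-\phi_k(z+g)\ge r+\langle s,g\rangle+\langle s,z\rangle-\phi_{k+1}(z).$$
Taking expectations and using $\hat h_k\le h_k$ gives
$$\mathbb E\hat h_k(s)-\hat h_k(\bar s)\ge c(\nu)+h_{k+1}(\bar s)-h_k(\bar s).$$
By Jensen's inequality, the left side is nonnegative for every $k<n$. Also $1/(k+1)\ge1/j$ for $k<j$. Therefore
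$$\mathbb Eh(s)-h(\bar s)\ge c(\nu)+\frac{h_j(\bar s)-h_0(\bar s)}{j}\ge c(\nu)-\lambda,\qquad\lambda:=\frac{C\bar V_n}{n}. \tag{7}$$
The last step holds because either $h_j(\bar s)>h_0(\bar s)$, or else $j=n$ and $h_n(\bar s)\ge-\phi_n(0)$.

**Step 5: the algorithm.** Let $\Phi(z)=\max_{|s|\le S}[\langle s,z\rangle-h(s)]$, which is $S$-Lipschitz. The function $\mathbb E_\nu[r+\langle s,z+g\rangle-h(s)]$ is continuous, convex in $x$ and linear in $\nu$, and both variables range over compact convex sets. By the minimax theorem [18] and (7),
$$\min_x\max_y\,[r+\Phi(z+g)]=\max_\nu\,[c(\nu)+\langle\bar s,z\rangle-\mathbb Eh(s)]\le\Phi(z)+\lambda .$$
Let $B'=C(B+1)$ with $C$ large. At the state $z=F_{t-1}$, play a minimizer of the left side if $|z|\le B'$. Otherwise play $x^e$ with $e=z/|z|$.

In the second case, (5) gives $|z+g|\le|z|$. Let $s$ attain $\Phi(z+g)$, and put $e'=(z+g)/|z+g|$. Comparing $s$ with $Se'$ gives
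$$|z+g|\,(S-\langle s,e'\rangle)\le B|s-Se'|.$$
Since $|s-Se'|^2\le2S(S-\langle s,e'\rangle)$, we get $|s-Se'|\le2SB/|z+g|$. For $C$ large enough, this implies $|s-Se|\le\epsilon S/2$. Hence
$$r+\Phi(z+g)-\Phi(z)\le r+\langle s,g\rangle\le1-\epsilon S/2=0.$$
Thus $|F_t|\le B'+1$ and $R_t\le\lambda t+\Phi(0)-\Phi(F_t)\le\lambda t+S|F_t|$ for all $t$. ∎

## Appendix C: Proof of Theorem 3

Let $q=2-2\gamma\in(1,2]$. A decision is $(u,a)\in[-2,2]\times[0,1]$, a scenario is $y=\pm1$, and
$$f=[-u]_+^q-ay,\qquad g=u+y .$$
The per-slot fair optimum is $0$ in both scenarios, so $r=f$. Assumption 2 holds with $u=\pm2$.

**Part (b).** Let $p=q/(q-1)$, and define $\sigma$ by $\sigma^{p-1}=1/(4\cdot3^pB)$. Then $\sigma$ is a constant multiple of $B^{1-q}$. Let $\phi(z)=\sigma(2z+z^2/(2B))$. For $|z|\le B$, the slope $s=\phi'(z)$ lies in $[\sigma,3\sigma]$. For any decision and uniformly random $y$,
$$\mathbb E[r+\phi(z+g)-\phi(z)]\ge[-u]_+^q+su+\frac{\sigma}{2B}\ge-(3\sigma)^p+\frac\sigma{2B}=\frac{\sigma}{4B}.$$
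In every slot, let the environment choose a scenario that achieves at least this mean. Either $|F_t|$ exceeds $B$ at some time, or
$$R_T\ge\frac{\sigma T}{4B}-3\sigma B\ge\frac{\sigma T}{8B},$$
where we used $B\le\sqrt T/5$. The right side equals $cTB^{-q}$.

**Part (a).** Put $b=q-1$, $M=10\cdot4^{1/b}$ and $\delta=(M/\sqrt T)^b$. We may assume that $T$ is large enough that $\delta\le1$. For $D>0$ let
$$\pi(D)=\min\{1,[(M/D)^b-\delta]_+\}.$$
This function is nonincreasing, equals $1$ for $D\le10$, and vanishes for $D\ge\sqrt T$.

At the state $z=F_{t-1}$, write $D=8-z$ and use the convex potential $\phi(z)=-\int_8^{D}\pi$. Let $k=T-t+1$ be the number of remaining slots. The algorithm applies the first of the following rules whose condition holds.

1. *If $D>\min\{\sqrt T,k\}+8$, play $(2,0)$.* Then $r=0$, and $D$ decreases by $1$ or $3$. The potential rises by at most $3\pi(\min\{\sqrt T,k\})$.
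2. *If $\pi(D+2)=1$, play $(-1,1)$.* Then $(r,g)$ is $(0,0)$ or $(2,-2)$, so $r+\Delta\phi=0$.
3. *Otherwise put $\xi=4/D$, and play $u=-\xi$ and $a=\frac12[\phi(z-\xi+1)-\phi(z-\xi-1)]\in[0,1]$.*

Under rule 3 we have $D>8$, and both scenarios give the same value of $r+\Delta\phi$. By convexity,
$$r+\Delta\phi\le\xi^q+\tfrac12\big[(1-\xi)\pi(D-1)-(1+\xi)\pi(D+2)\big]\le\xi^q+\tfrac12\big[\pi(D-1)-\pi(D+2)\big]-\xi\,\pi(D+2).$$
With $P=(M/(D+2))^b$, we have
$$\xi^b\le\frac P4,\qquad \pi(D-1)-\pi(D+2)\le\frac{3P}{D-1}\le\xi P,\qquad \pi(D+2)\ge P-\delta.$$
Therefore $r+\Delta\phi\le\xi(\delta-P/4)$. This is positive only if $D+2>4^{-1/b}\sqrt T$, and it is then $O(T^{-q/2})$.

The three rules preserve $5\le D\le\min\{\sqrt T,k\}+11$. At $k=0$ this gives $|F_T|\le3$. Summing over the slots,
$$R_T\le3+O(T^{1-q/2})+3\sum_{k\le\sqrt T}(M/k)^b .$$
This is $O(T^\gamma)$ for $\gamma>0$ and $O(\log T)$ for $\gamma=0$. ∎

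## Appendix D: Proof of Theorem 4

A decision consists of a distribution of a pair $(a,b)\in\{\pm1\}^2$ and a correction $u\in[-4,4]^2$. A scenario is one of the four functions $y:\{\pm1\}\to\{\pm1\}$. With the expectation taken over $(a,b)$, set
$$f=\mathbb E[-a\,y(b)]+|u|_1,\qquad g=\mathbb E\big[(y(b)-ab,\ b)\big]+u .$$
Splitting $u$ into its positive and negative parts makes the cost affine on a polytope. Assumption 2 holds with $u=-4e$. We will use the identity
$$-ay+s(y-ab)+s^2b=(y+bs)(s-a). \tag{8}$$

**The benchmark.** Take $s=y(-1)$. Checking the four scenarios shows that (8) is nonnegative for all $(a,b)$. So $f+sg_1+g_2\ge0$, and every fair decision has $f\ge0$. Taking $b$ uniform, $a=b\,y(b)$ and $u=0$ gives $g=0$ and $f=0$. Hence $f^*=0$ and $r=f$.

**Part (a).** Let $\kappa_t=1+\min\{t,T-t\}$ and
$$H_\kappa(z)=\max_{|s|\le1}(sz-\kappa s^2)\ge0.$$
In slot $t$, write $\kappa=\kappa_{t-1}$, and let $z$ be the first coordinate of $F_{t-1}$. Choose $u=(u_1,0)$ so that $z^\circ=z+u_1$ is the projection of $z$ onto $[-2\kappa,2\kappa]$. Take $a$ and $b$ independent, with means
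$$\bar a=\frac{z^\circ}{2\kappa},\qquad \bar b=\kappa_{t-1}-\kappa_t .$$
With $\bar y=\mathbb E\,y(b)\in[-1,1]$, the cost is $r=|u_1|-\bar a\bar y$, and the new first coordinate is $z^+=z^\circ+\bar y-\bar a\bar b$.

We have $|z^+|\le2\kappa_t+4$, so the next correction is admissible. The second coordinate of $F_t$ equals $1-\kappa_t$, which vanishes at $t=T$. Hence $|F_T|\le6$.

For $|s|\le1$, identity (8) gives
$$-\bar a\bar y+sz^+-\kappa_ts^2=H_\kappa(z^\circ)-\kappa(s-\bar a)^2+(\bar y+\bar bs)(s-\bar a)\le H_\kappa(z^\circ)+\frac1\kappa .$$
Also $H_\kappa(z)=H_\kappa(z^\circ)+|u_1|$. Thus
$$r+H_{\kappa_t}(z^+)\le H_{\kappa_{t-1}}(z)+1/\kappa_{t-1}.$$
Summing gives $R_T\le\sum_t1/\kappa_{t-1}\le2+2\log T$.

**Part (b).** For $z\in\mathbb R^2$ let
$$\Phi(z)=\max_{|s|\le1}\,[sz_1+s^2(z_2-3B)].$$
Then $\Phi(0)=0$ and $\Phi(z)\le\sqrt2\,|z|$. If $|z|\le B$, the maximizer $s$ satisfies $|s|\le1/4$. Put $\Delta=1/(10B)$, and draw a scenario together with a number $s'$ as follows.

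| $y(b)$ | $1$ | $-1$ | $b$ | $-b$ |
|---|---|---|---|---|
| probability | $\frac14$ | $\frac14$ | $\frac14-\frac s2$ | $\frac14+\frac s2$ |
| $s'$ | $s+\Delta$ | $s-\Delta$ | $s$ | $s$ |

For each fixed $(a,b)$ we have $\mathbb E[y(b)+bs']=0$, and so
$$\mathbb E\big[(y(b)+bs')(s'-a)\big]=\frac\Delta2+\frac{b\Delta^2}2 .$$
Moreover $\mathbb E[s'z_1+s'^2(z_2-3B)]\ge\Phi(z)-2B\Delta^2$, and $|u|_1+s'u_1+s'^2u_2\ge0$. Evaluate the maximum defining $\Phi(z+g)$ at $s'$ and apply (8). For every decision this gives
$$\mathbb E[r+\Phi(z+g)]-\Phi(z)\ge\frac\Delta2-\frac52B\Delta^2=\frac1{40B}.$$
In every slot, let the environment choose a scenario that achieves at least this mean. Either $|F_t|$ exceeds $B$ at some time, or $R_T+\sqrt2\,|F_T|\ge T/(40B)$. The latter implies $E_T\ge T/(60B)$.

**The strongly convex variant.** Parametrize the distribution by $\bar a=\mathbb Ea$, $\bar b=\mathbb Eb$ and $\chi=\mathbb E[ab]$, and make three changes.

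- Allow $u\in[-8,8]^2$, and replace $|u|_1$ by $|u|_1/2+|u|^2/16$.
- Add a coordinate $\zeta\in[-1,1]$ to the scenario, and add $2(\zeta-\bar a)$ to $g_1$.
- Add $\bar a^2-\zeta^2+\bar b^2+\chi^2$ to $r$.

Now $r$ is strongly convex, and Assumption 2 holds with $u=-8e$. The last two changes add
$$(s-\bar a)^2-(s-\zeta)^2+\bar b^2+\chi^2$$
to $r+sg_1$. The proof of (b) goes through with $\zeta=s'$, because this term is then nonnegative and $|s'|\le1/2$.

For the upper bound, use the algorithm of (a) with $\kappa_t=2+\delta\min\{t,T-t\}$, where $\delta=T^{-1/3}$. Now $|z^+|\le2\kappa_t+8$. So the corrections are admissible, each costs at most $|u|_1$, and $|F_T|\le12$. The per-slot increment $1/\kappa$ becomes $1/(\kappa-1)+2\delta^2$. Hence
$$R_T=O(\delta^{-1}\log T+T\delta^2)=O(T^{1/3}\log T).\qquad∎$$

## Appendix E: Proof of Proposition 1

Let $\kappa_t=2+(T-t+1)/2$ and play $x_t=F_{t-1}/\kappa_t$. If $|F_{t-1}|\le2\kappa_t$, then $|F_t|\le2\kappa_t-1=2\kappa_{t+1}$. So the decisions are admissible and $|F_T|\le4$. Since $F_t=(\kappa_t-1)x_t+y_t$,
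$$r+\frac{F_t^2}{\kappa_{t+1}}\le r+\frac{F_t^2}{\kappa_t-1}=\frac{F_{t-1}^2}{\kappa_t}+\frac{y_t^2}{\kappa_t-1}.$$
Summing gives $R_T\le\sum_{k=1}^T2/(k+2)\le2\log(T+1)$.

For the lower bound, let $K=2B^2$ and $|z|\le B$. For any $x$ and uniformly random $y=\pm1$,
$$\mathbb E\Big[r+\frac{(z+g)^2}K\Big]=x^2+\frac{(z-x)^2+1}{K}\ge\frac{z^2}{K+1}+\frac1K\ge\frac{z^2}K+\frac1{2K}.$$
In every slot, let the environment choose a scenario that achieves at least this mean. Either $|F_t|$ exceeds $B$ at some time, or $R_T\ge T/(2K)-B^2/K$. ∎

## Appendix F: Proof of Lemma 1

Write $r_t=r(x_t,y_t)$ and $g_t=g(x_t,y_t)$, and define
$$\psi(z)=\inf_{\text{algorithms}}\ \sup_{y_1,y_2,\dots}\Big[\sum_{t\ge1}\beta^{t-1}r_t+S\Big|z+\sum_{t\ge1}\beta^{t-1}g_t\Big|\Big].$$
This function is finite and $S$-Lipschitz. It is convex, because two algorithms can be averaged. Separating the first slot gives
$$\psi(z)\ge\min_x\max_y\,[r+\beta\psi((z+g)/\beta)].$$
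An environment that maximizes $r+sg$ in every slot shows that $\psi(z)\ge sz+n\,v(s)$ for $|s|\le S$. Hence $\phi=\psi-\psi(0)$ satisfies (2) and (3) with $\psi(0)/n$ in place of $\lambda$. It remains to show that $\psi(0)\le3S\bar V_n$.

For each horizon $k$, take an algorithm $x^{(k)}$ with deadline error at most $V_k+1$. Let $p_k=\beta^{k-1}/n$, so that $\sum_{k\ge t}p_k=\beta^{t-1}$. Play the convex combination
$$x_t=\beta^{1-t}\sum_{k\ge t}p_k\,x^{(k)}_t .$$
By Assumption 1,
$$\sum_t\beta^{t-1}r_t\le\sum_kp_kR^{(k)}_k,\qquad \sum_t\beta^{t-1}g_t=\sum_kp_kF^{(k)}_k.$$
Since $S\ge1$, we get $\psi(0)\le S\sum_kp_k(V_k+1)$. Restarting every $n$ slots shows that $V_k\le(1+k/n)\bar V_n$. As $\sum_kp_kk=n$, it follows that $\psi(0)\le3S\bar V_n$. ∎

## Appendix G: Proof of Lemma 2

Take $\phi$, $\beta$ and $\lambda$ from Lemma 1, and set
$$\rho=\frac1{16n},\qquad W=4\sqrt{n/\log n},\qquad A=W\log n,\qquad B=4A .$$
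Then $\rho B=4/W=A/(4n)$. The estimates below hold once $n\ge n_0(\epsilon)$.

Let $s_\pm$ be subgradients of $\phi$ at $\pm A$. Let $\phi_A$ agree with $\phi$ on $[-A,A]$ and continue linearly with slopes $s_\pm$. Then $\phi_A$ is convex, $\phi_A\le\phi$, and the slopes of $\phi_A$ lie in $[s_-,s_+]\subseteq[-S,S]$. The controller's potential is
$$\varphi=\phi_A+\omega,\qquad \omega(z)=n^{-2}\big(\cosh(z/W)-1\big).$$
It is convex, with $\varphi(0)=0$ and $\varphi(z)\ge-S|z|$. For $|z|\le B$ and any decision, $z'=(z+g)/(1-\rho)$ satisfies $|z'-z|\le2$.

**Case 1: $|z|\le A+2$.** Let $z^\circ$ be the projection of $z$ onto $[-A,A]$. Play the minimizer in (2) at $z^\circ$. Then
$$(1-\rho)\phi_A(z')\le\beta\,\phi_A\Big(\frac{z+g}\beta\Big)\le\beta\,\phi\Big(\frac{z^\circ+g}{\beta}\Big)+\phi_A(z)-\phi(z^\circ).$$
The first inequality uses convexity, $\phi_A(0)=0$ and $\beta\le1-\rho$. The second uses $\phi_A\le\phi$ and the range of the slopes of $\phi_A$. By (2),
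$$r+(1-\rho)\phi_A(z')\le\phi_A(z)+\lambda.$$
Finally $|z'|\le A+4\le B$, and $\omega(z')\le n^{-2}e^{(A+4)/W}\le2/n$. So (1) holds with $\lambda_n=\lambda+2/n$.

**Case 2: $A+2<z\le B$.** The case of negative $z$ is symmetric. Both $z$ and $z'$ lie in the region where $\phi_A(u)=s_+u-H$, with $H=s_+A-\phi(A)\ge0$. Put $d=\omega'(z)>0$ and $s=s_++d$, so that $sA-\phi(A)=H+Ad$. We choose a decision satisfying
$$r+sg\le\lambda-\frac{H+Ad}{n}\quad\text{for all }y. \tag{9}$$

- If $s\le S$, play a decision that attains $v(s)$. Then (9) is (3) evaluated at the point $A$.
- If $s>S$, play the decision of Assumption 2 with $g\le-\epsilon$. Then $r+sg\le1-\epsilon s\le-\epsilon s/2$, while $(H+Ad)/n\le2sA/n\le\epsilon s/2$.

On $[z-2,z+2]$ we have $\omega''\le2d/W$. Also $(1-\rho)(z'-z)=g+\rho z$. Taylor's formula gives
$$r+(1-\rho)\varphi(z')-\varphi(z)\le r+sg+\rho H+d\Big(\rho z+\frac4W\Big)\le r+sg+\rho H+\frac{Ad}{2n}.$$
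By (9), the right side is at most $\lambda$.

It remains to check that $z'\le B$. This is clear if $z\le3A$. If $z>3A$, then
$$d\ge\frac{\sinh(3\log n)}{n^2W}>2S,$$
so $s>S$. The decision then has $g\le-\epsilon\le-\rho z$, which gives $z'\le z$. ∎
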